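\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\BC}{\mathsf{BC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\tilde\pi}
\newcommand{\hp}{\hat\pi}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{The Price of an Inexact Score:\\ Tight Moment and Sample Complexity for Every Error Tail}
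\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inexact score oracle alone permits sampling only under a strong sub-Gaussian error guarantee \cite{YangW26,GuTYZ26}. We determine how much knowledge of the target makes up for any weaker guarantee. Suppose the error exceeds $u$ with probability at most $e^{-\psi(u)}$, and let $p=\sup_u\min\{u^2/(1+\psi(u)),\,d/u^2\}$. For well-conditioned log-concave targets on $\R^d$ and $p$ above a constant, it is necessary and sufficient to know the moments up to degree $\Theta(p)$. Likewise, $d^{\Theta(p)}$ samples are necessary and sufficient when the oracle may depend on them. Polynomially many samples thus suffice exactly for sub-Gaussian tails, with any constant, while sub-Weibull error of order $\beta<2$ has $p\asymp d^{(2-\beta)/(4-\beta)}$. Up to polylogarithmic factors in the exponent, the same sample complexity holds for all log-smooth log-Sobolev targets, using $O(d\log d)$ score queries.
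\end{abstract}

\section{Introduction}

Gu, Tian, Yang and Zhu \cite{GuTYZ26} asked which error guarantees make an approximate score sufficient for sampling, and showed that the sub-Gaussian condition of \cite{YangW26} cannot be relaxed. Their indistinguishable targets are two translates of a Gaussian, so the mean, or a single data point, tells them apart. The user of a learned score usually has information of this kind, which suggests a quantitative form of the question.

\begin{problem}\label{prob:main}
We can query a field $s$ that approximates $s_\pi:=\nabla\log\pi$ under a prescribed error assumption. How many moments of $\pi$, or how many samples from $\pi$, do we need in addition to produce a new sample? The given samples may have been used to build $s$.
\end{problem}

We answer Problem~\ref{prob:main} for every tail bound $\pi(\norm{s-s_\pi}>u)\le e^{-\psi(u)}$. The answer depends on the single number
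\begin{equation}\label{eq:index}
p_\psi:=\sup_{u>0}\ \min\Big\{\frac{u^2}{1+\psi(u)},\ \frac d{u^2}\Big\}\ \le\ \sqrt d .
\end{equation}

\begin{theorem}[Informal, see Theorems~\ref{thm:main} and~\ref{thm:lsi}]\label{thm:informal}
Let $p_\psi$ exceed a constant. For log-smooth, strongly log-concave targets, the required moment degree is $\Theta(p_\psi)$ and the required number of samples is $d^{\Theta(p_\psi)}$. For log-smooth targets satisfying a log-Sobolev inequality (LSI), the required number of samples is $\exp(p_\psi\log^{\Theta(1)}d)$, and $O(d\log d)$ queries suffice.
\end{theorem}

Table~\ref{tab} gives the consequences for the assumptions studied in \cite{GuTYZ26}. All of them are intractable without side information, but their prices are very different. Bounded moments of the error save only a factor $\sqrt{\log d}$ in the exponent over having no oracle. At the other end, sub-Gaussian error with any constant needs only polynomially many samples. So does $L^2$ error for an $O(1)$-Lipschitz estimate, a case that includes the counterexample of \cite{GuTYZ26}.

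\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Error assumption & $P$\\
\midrule
none (due to \cite{Baliga26}) & $\sqrt d$\\
$L^q$ error & $\sqrt{d/\log d}$\\
$(\beta,r)$-MGF error, $0<\beta<2$ & $d^{(2-\beta)/(4-\beta)}$\\
$(2,r)$-MGF error, $r$ small & $1/r$\\
$L^2$ error and $s$ is $L$-Lipschitz, $L$ large & $L$\\
\bottomrule
\end{tabular}
\caption{Sampling takes moments up to degree $\Theta(P)$, or $d^{\Theta(P)}$ samples (Corollary~\ref{cor:table}).}\label{tab}
\end{table}

To see where \eqref{eq:index} comes from, consider two targets whose log-ratio behaves like a degree-$p$ polynomial of variance $K$. Their overlap is $e^{-\Theta(K)}$, their scores differ by $u\approx\sqrt{Kp}$, and smoothness forces $Kp^2\lesssim d$. One oracle can serve both when $K\gtrsim1+\psi(u)$. Eliminating $K$ gives $p\lesssim p_\psi$. Our upper bound shows that this is the only obstruction.

Cao, Chen, Sridharan and Wu \cite{CaoCSW26} showed that inexact Langevin dynamics can fail when started at samples on which $s$ depends. Theorem~\ref{thm:informal} determines what the best algorithm can do with such samples. The closest work technically is Baliga's \cite{Baliga26} on learning without an oracle, which gives the case $\psi=0$ for strongly log-concave targets. Two of our tools appear there. Lemma~\ref{lem:heat} is a version, for approximate moments, of its heat-flow comparison (Theorem 5 and Proposition 9), whose linear counterparts are in \cite{KlartagP23,BizeulK26}. The random field in Proposition~\ref{prop:samples}, with its extension and planting steps, is used in its Section 5. We include proofs of both. What we add is an inequality combining moments with a truncated score error (Proposition~\ref{prop:ident}), hard pairs that share both their data and their oracle, and the treatment of all LSI targets, without the posterior covariance bound assumed in \cite{Baliga26}.

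\textbf{Preliminaries.}
Fix $\kappa\ge2$ and let $d\ge2$. Constants $c,C$ and those in $O(\cdot),\Theta(\cdot)$ depend only on $\kappa$ unless we say otherwise. The norm $\norm\cdot$ is Euclidean, also for tensors. Write $\pi_t:=\pi*\N(0,tI)$, $M_k(\pi):=\E_\pi X^{\otimes k}$ and $\FI(\mu\|\pi):=\E_\mu\norm{s_\mu-s_\pi}^2$. The overlap $\BC(\pi,\tp):=\int\sqrt{\pi\tp}$ satisfies $1-\BC\le\TV$ and $\TV^2\le-2\log\BC\le\KL$.

An $\alpha$-LSI for $\pi$ means $\KL(\cdot\|\pi)\le\FI(\cdot\|\pi)/(2\alpha)$. It implies the Poincar\'e inequality, hypercontractivity, Talagrand's inequality $W_2^2\le2\KL/\alpha\le\FI/\alpha^2$, and $\pi(f\ge\E_\pi f+u)\le e^{-\alpha u^2/2}$ for $1$-Lipschitz $f$ \cite{BakryGL14}. Let $\cS$ be the class of targets with a $\kappa$-Lipschitz score and a $1$-LSI, and let $\cC\subset\cS$ be its $1$-strongly log-concave members. Integration by parts gives $\E_\pi\norm{s_\pi}^2\le\kappa d$ on $\cS$.

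\begin{definition}[Error assumptions]
Let $\psi:(0,\infty)\to[0,\infty]$ be nondecreasing and let $s$ be measurable. The pair $(s,\pi)$ has \emph{$\psi$-tail error} if $\pi(\norm{s-s_\pi}>u)\le e^{-\psi(u)}$ for all $u>0$. Following \cite{GuTYZ26}, it has \emph{$\eps$-$L^q$ error} if $\E_\pi\norm{s-s_\pi}^q\le\eps^q$, and \emph{$\eps$-$(\beta,r)$-MGF error} if $\log\E_\pi\exp(r\norm{s-s_\pi}^\beta)\le r\eps^\beta$.
\end{definition}

\begin{definition}[Samplers]
A \emph{sampler} makes finitely many queries to $s$, with unrestricted computation, and outputs a point. It also receives side information $\mathsf D$, which is either $(M_k(\pi))_{k\le m}$ or $n$ i.i.d.\ samples from $\pi$. It has \emph{bias $\delta$} on a class if
$\E\,\TV(\mathrm{Law}(\text{output}\mid s,\mathsf D),\pi)\le\delta$
for every $\pi$ in the class and every joint law of $(s,\mathsf D)$ under which the error assumption holds almost surely.
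\end{definition}

The conditioning rules out replaying a given sample. Our upper bounds use a tail assumption only through the truncated loss
\[
\ell_{\lambda,M}(s,\pi):=\log\E_\pi\exp\big(\lambda\min\{\norm{s-s_\pi},M\}^2\big).
\]

\begin{lemma}\label{lem:tail}
If $(s,\pi)$ has $\psi$-tail error, $p>p_\psi$, $M^2\le d/p$ and $0<\lambda\le1/(2p)$, then $\ell_{\lambda,M}(s,\pi)\le6\lambda p$.
\end{lemma}
\begin{proof}
For $u\le M$ we have $d/u^2>p_\psi$, so \eqref{eq:index} forces $\psi(u)\ge u^2/p-1$. Hence
$e^{\ell_{\lambda,M}}-1\le\int_0^{M^2}\lambda e^{\lambda w}e^{1-w/p}\,dw\le2e\lambda p$.
\end{proof}

\section{Upper Bounds}

Between two targets that share $m$ moments, the LSI improves by a factor of order $m$. We prove the form we need by following a Dirichlet quotient, as in backward uniqueness arguments \cite{BardosT73}.

\begin{lemma}\label{lem:heat}
Let $m\ge m_0$ for a large constant $m_0$, and let $B\ge\max\{d,m\}$. Suppose $\pi,\tp\in\cC$ have means of norm at most $B$, and $\norm{M_k(\pi)-M_k(\tp)}\le2B^{-6m}$ for $k\le m$. Then $I_0:=\FI(\pi\|\tp)$ satisfies, for all $t\ge0$,
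\[
I_0\le\frac{Cd}m,\qquad
\KL(\pi_t\|\tp_t)\le\frac{CI_0}m(1+t)^{-m/10}+\frac1B,\qquad
W_2(\pi,\tp)\le\frac{C\sqrt{I_0}}m+\frac1B .
\]
\end{lemma}
\begin{proof}
Assume $\pi\ne\tp$. Let $K(t):=\KL(\pi_t\|\tp_t)$ and $I(t):=\FI(\pi_t\|\tp_t)>0$. Both are continuous at $0$, and $K'=-I/2$. By the Brascamp--Lieb and Cram\'er--Rao inequalities, the eigenvalues of $H:=-\nabla^2\log\pi_t$ and $\tilde H:=-\nabla^2\log\tp_t$ lie in $[\frac1{1+t},\frac\kappa{1+\kappa t}]$. Higher derivatives are rescaled cumulants of strongly log-concave posteriors, so they are bounded locally uniformly in $t>0$. This justifies the differentiations and integrations by parts below.

\emph{Step 1: monotonicity.} In this step, norms and inner products are in $L^2(\pi_t)$. Put
\[
v:=s_{\pi_t}-s_{\tp_t},\qquad D:=\norm{\nabla v}^2\le\kappa^2d,\qquad
\cA:=\tfrac12\Delta+s_{\pi_t}\cdot\nabla,\qquad\cL:=\Delta+s_{\pi_t}\cdot\nabla .
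\]
The heat equation gives $\partial_tv=\cA v-\tilde Hv$ and $\frac d{dt}\E_{\pi_t}h=\E_{\pi_t}(\partial_t-\cA)h$. Therefore
\[
I'=-D-2\ip{v,\tilde Hv},\qquad
D'=-\norm{\nabla^2v}^2-2\sum_i\ip{\nabla v_i,H\nabla v_i}+2\ip{\cL v,\tilde Hv}.
\]
Bochner's formula reads $\norm{\cL v}^2=\norm{\nabla^2v}^2+\sum_i\ip{\nabla v_i,H\nabla v_i}$. The field $z:=\cL v+(D/I)v$ is orthogonal to $v$, and $\norm z^2=\norm{\cL v}^2-D^2/I$. Hence
\[
I\cdot(D/I)'+\frac D{1+t}\le-\norm z^2+2\ip{z,(\tilde H-\tfrac1{1+t})v}\le\frac{\kappa^2I}{(1+t)^2(1+\kappa t)^2}.
\]
So $F:=(1+t)D/I$ has $F'\le\kappa^2/(1+\kappa t)^2$. We obtain
\begin{equation}\label{eq:freq}
F(t_2)\le F(t_1)+\kappa\quad(0<t_1\le t_2),\qquad
\frac{F+2}{1+t}\le-(\log I)'\le\frac{F+2\kappa}{1+t}.
\end{equation}

\emph{Step 2: large noise.} Let $T:=B^6$. Both laws satisfy $\E\norm X^k\le(CB\sqrt k)^k$, so $\norm{M_k(\pi)-M_k(\tp)}^2\le k!B^{3k}$ for all $k\ge1$. By Cauchy--Schwarz and the Hermite expansion,
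\[
4\TV(\pi_T,\tp_T)^2\le\int\frac{(\pi_T-\tp_T)^2}{\N(0,TI)}=\sum_{k\ge1}\frac{\norm{M_k(\pi)-M_k(\tp)}^2}{k!\,T^k}\le2B^{-3m}.
\]
Let $f:=\log(\pi_T/\tp_T)$ and $S:=\int(\pi_T-\tp_T)f\ge K(T)$. Centering $f$ under $\pi_T$ gives
\[
S^2\le2\TV(\pi_T,\tp_T)\,(\Var_{\pi_T}f+\Var_{\tp_T}f+S^2).
\]
By the Poincar\'e inequality and \eqref{eq:freq},
\[
\Var_{\pi_T}f\le(1+T)I(T)\le I_0\le\big(2\sqrt{\kappa d}+\kappa W_2(\pi,\tp)\big)^2\le CB^2,
\]
and symmetrically for $\tp_T$. Thus $K(T)\le B^{2-3m/4}$. Since $K'=-I/2$, some $T_1\in[T,T+2]$ has $I(T_1)\le B^{2-3m/4}$.

\emph{Step 3: conclusion.} Let $t_0:=\inf\{t>0:F(t)\le m/10\}\in[0,\infty]$. By \eqref{eq:freq}, $I(t)\le I_0(1+t)^{-m/10-2}$ for $t<t_0$. For $t_0\le t\le T$, it gives $I(t)\le I(T_1)(1+T_1)^{m/10+3\kappa}\le B^{2+21\kappa-m/20}\le B^{-20}$. Hence
\begin{equation}\label{eq:decay}
I(t)\le I_0(1+t)^{-m/10-2}+B^{-20}\qquad(0\le t\le T).
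\end{equation}
If $t_0=0$, then $I_0\le B^{-20}$. Otherwise, letting $t\to0$ in $F(t)>m/10$ gives $I_0\le10\kappa^2d/m$. This proves the first claim. The second follows from \eqref{eq:decay}, the identity $K(t)=K(T)+\frac12\int_t^TI$, and the monotonicity of $K$.

For the third, run the flows $\dot x=-\frac12s_{\pi_t}(x)$ and $\dot y=-\frac12s_{\tp_t}(y)$ backward from an optimal coupling at time $T$. Their marginals are $\pi_t$ and $\tp_t$. Since $\tp_t$ is log-concave, the distance between $x$ and $y$ grows at rate at most $\frac12\norm{v(x)}$. So $W_2(\pi,\tp)\le\sqrt{2(1+T)K(T)}+\frac12\int_0^T\sqrt I$, and \eqref{eq:decay} applies.
\end{proof}

We now bring in the oracle. The moments help twice: they strengthen the LSI by a factor $m$, and they make errors above $\sqrt{d/m}$ irrelevant. These are the two terms of \eqref{eq:index}. For $\delta\in(0,\frac12)$ and a large constant $A$, set
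\begin{equation}\label{eq:params}
B:=dm/\delta^2,\qquad\lambda:=A/m,\qquad M^2:=A\big(d/m+\log(1/\delta)\big).
\end{equation}

\begin{proposition}\label{prop:ident}
Under the hypotheses of Lemma~\ref{lem:heat} with parameters \eqref{eq:params}, every measurable $s$ satisfies
\[
\TV(\pi,\tp)^2\le\ell_{\lambda,M}(s,\pi)+\ell_{\lambda,M}(s,\tp)+C\delta^2 .
\]
If $s$ is $L$-Lipschitz with $\eps$-$L^2$ error for both targets, and $m\ge A(L+\kappa)$, then $\TV(\pi,\tp)^2\le C\eps^2/m+C\delta^2$.
\end{proposition}
\begin{proof}
The targets may be nearly singular, so we compare their scores under the midpoint $\mu\propto\sqrt{\pi\tp}$, which lies in $\cC$. Put $v:=s_\pi-s_{\tp}$, $J:=\E_\mu\norm v^2$, and
\[
\Gamma:=-2\log\BC(\pi,\tp)=\KL(\mu\|\pi)+\KL(\mu\|\tp).
\]
Since $s_\pi-s_\mu=v/2$, Talagrand's inequality gives $W_2(\mu,\pi)^2\le\min\{I_0,J\}/4$. As $v$ is $\kappa$-Lipschitz, $\sqrt{I_0}$ and $\sqrt J$ agree up to a factor $1+\kappa/2$. Lemma~\ref{lem:heat} then yields
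\begin{equation}\label{eq:gamma}
\Gamma\le\KL(\pi\|\tp)\le CJ/m+\delta^2,\qquad J\le Cd/m\le M^2 .
\end{equation}
The second bound and concentration under $\mu$ give $\E_\mu(\norm v-2M)_+^2\le2\kappa^2e^{-M^2/(2\kappa^2)}\le\delta^2$.

Let $\xi:=\min\{\norm{s-s_\pi},M\}$, define $\tilde\xi$ likewise, and let $\ell,\tilde\ell$ be the two losses. The triangle inequality gives $\min\{\norm v,2M\}\le2\max\{\xi,\tilde\xi\}$. The Donsker--Varadhan inequality gives $\lambda\E_\mu\xi^2\le\KL(\mu\|\pi)+\ell$, and likewise for $\tilde\xi$. So
\[
J\le8\E_\mu[\xi^2+\tilde\xi^2]+2\delta^2\le\frac{8m}A(\Gamma+\ell+\tilde\ell)+2\delta^2 .
\]
Substituting into \eqref{eq:gamma} with $A$ large gives $\Gamma\le\ell+\tilde\ell+C\delta^2$, which proves the first claim.

For the second, $s-s_{\tp}$ is $(L+\kappa)$-Lipschitz, so $\sqrt{I_0}\le2\eps+(L+\kappa)W_2(\pi,\tp)$. By Lemma~\ref{lem:heat}, the last term is at most $\frac12\sqrt{I_0}+\delta^2$. Thus $\sqrt{I_0}\le4\eps+2\delta^2$, and the $\KL$ bound of that lemma concludes.
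\end{proof}

\begin{proposition}\label{prop:upper}
Let $m\ge m_0$ and $\delta\in(0,\frac12)$. Given the moments up to degree $m$, or $(dm/\delta)^{O(m)}$ samples, a sampler achieves bias $O(\delta+\sqrt\ell)$ on $\cC$ under the assumption $\ell_{\lambda,M}(s,\pi)\le\ell$. For $L$-Lipschitz $s$ with $\eps$-$L^2$ error and $m\ge A(L+\kappa)$, a sampler achieves bias $O(\delta+\eps/\sqrt m)$.
\end{proposition}
\begin{proof}
Move the first sample to the origin. With probability $1-\delta$, the mean then has norm at most $B$, and $\E\norm X^{2k}\le B^{4m}$ for $k\le m$. By Chebyshev's inequality, $B^{18m}$ further samples estimate every $M_k$, $k\le m$, to within $B^{-6m}$ with probability $1-\delta$. If the moments are given, center at the mean instead. Call $\hp\in\cC$ a \emph{candidate} if its mean has norm at most $B$ and its moments are within $B^{-6m}$ of the estimates. On an event of probability $1-2\delta$ that does not involve $s$, $\pi$ is a candidate.

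The candidates have uniform Gaussian tails, and their scores are $\kappa$-Lipschitz and uniformly bounded at $0$. The integrand defining $\ell_{\lambda,M}(s,\hp)$ is bounded, and is Lipschitz in $s_{\hp}(x)$ uniformly in $s$. By Arzel\`a--Ascoli, there is a finite set of candidates whose least loss is within $\delta^2$ of the infimum, for every $s$. Estimate these losses by Monte Carlo to within $\delta^2$, with failure probability $\delta$, and output a draw from the minimizer $\hp$. Its loss is at most $\ell+3\delta^2$, so Proposition~\ref{prop:ident} applies.

For Lipschitz $s$, use the loss $\norm{s-s_{\hp}}_{L^2(\hp)}$. Between candidates $\hp,\tp$ it changes by at most $(L+\kappa)W_2(\hp,\tp)+\FI(\hp\|\tp)^{1/2}$. It can be estimated by Monte Carlo because $\norm{s-s_{\hp}}$ is Lipschitz and hence concentrated. The same argument then applies.
\end{proof}

In particular, $\eps$-$(2,r)$-MGF error gives bias $O(\delta+\eps\sqrt r)$ with $m=O(1+1/r)$, for every $\delta$. So a number of moments independent of $d$ restores vanishing bias throughout the range $r<1/18$ excluded by \cite{GuTYZ26}.

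\section{Lower Bounds}

In this section $\kappa=2$ and all constants are absolute. Fix an even integer $p$ and a real $K$ with
\begin{equation}\label{eq:range}
p\ge C,\qquad K\ge C,\qquad Kp^2\le cd,
\end{equation}
where $C$ is large and $c$ is small. In particular, $d$ is large. Say that $(s,\pi)$ has \emph{$(K,p)$-sparse error} if $s$ is $O(p)$-Lipschitz, $\norm{s-s_\pi}^2=O(Kp)$ everywhere, and $\pi(s\ne s_\pi)\le e^{-K/16}$. As in \cite{GuTYZ26}, we interpolate between two scores, but we do so along the likelihood ratio.

\begin{lemma}\label{lem:glue}
Let $\pi,\tp\in\cC$ have $\BC(\pi,\tp)\le e^{-K/8}$ and $\sup\norm{s_\pi-s_{\tp}}^2=O(Kp)$. Then some $s$, depending symmetrically on the pair, has $(K,p)$-sparse error for both.
\end{lemma}
\begin{proof}
Let $f:=\log(\pi/\tp)$ and let $\chi$ be $\frac12+4f/K$ clipped to $[0,1]$. Take $s:=\chi s_\pi+(1-\chi)s_{\tp}$. Its error is at most $\norm{\nabla f}$, and its Lipschitz constant is at most $2+4\sup\norm{\nabla f}^2/K$. Finally, $\pi(f<K/8)\le e^{K/16}\,\E_\pi e^{-f/2}\le e^{-K/16}$, and symmetrically for $\tp$.
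\end{proof}

\begin{proposition}\label{prop:moments}
Under $(K,p)$-sparse error, no sampler given the moments of degree less than $p$ has bias $\frac13$ on $\cC$.
\end{proposition}
\begin{proof}
Let $\gamma_1:=\N(0,\frac23)$. Let $w$ be the density of $Z+U$, where $Z\sim\N(0,\frac14)$ and $U$ is an independent sum of $p$ random signs divided by $2\sqrt p$. The Fourier transform of $w$ is $e^{-\xi^2/8}\cos^p(\xi/(2\sqrt p))$. Its first positive zero $\omega\asymp\sqrt p$ has order $p$. Hence
\[
\theta(x):=\cos(\omega x)\,w(x)/\gamma_1(x)
\]
is orthogonal in $L^2(\gamma_1)$ to all polynomials of degree less than $p$.

The density of $Z$ and its first two derivatives are $O(e^{-7z^2/4})$. For all real $a$ we have $e^{-7z^2/4}\le e^{a^2/7-az}$ and $\E e^{aU}\le e^{a^2/8}$. Optimizing over $a$ shows that $w,w',w''$ are $O(e^{-14x^2/15})$. Since $\frac{14}{15}>\frac34$, we get $|\theta^{(j)}|=O(p^{j/2})$ for $j\le2$. Also $w$ is bounded below on $[-1,1]$, so $\E_{\gamma_1}\theta^2=\Omega(1)$.

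Let $\pi_\pm:=((1\pm b\theta)\gamma_1)^{\otimes d}$ with $b:=C_1\sqrt{K/d}$. These laws share all moments of degree less than $p$. By \eqref{eq:range}, $bp$ is small, so $|(\log(1\pm b\theta))''|\le\frac12$ and $\pi_\pm\in\cC$. Their squared score difference is $O(b^2pd)=O(Kp)$. For $C_1$ large, their overlap is $(\E_{\gamma_1}\sqrt{1-b^2\theta^2})^d\le e^{-K/8}$. With the oracle of Lemma~\ref{lem:glue}, the sampler has the same input for both targets, while $\TV(\pi_+,\pi_-)\ge1-e^{-K/8}>\frac23$.
\end{proof}

A fresh sample would distinguish any such pair. To defeat samples, we choose the second target after seeing them, from the posterior of a suitable prior.

\begin{proposition}\label{prop:samples}
Under $(K,p)$-sparse error, no sampler given $n\le d^{p/30}$ samples has bias $\frac13$ on $\cC$.
\end{proposition}
\begin{proof}
Let $\gamma:=\N(0,\frac23I)$ and $\phi(x):=\sqrt K(x/\norm x)^{\otimes p}$. Let $T$ be a standard Gaussian tensor of order $p$, and $h_T:=\ip{T,\phi}$. This field has covariance $k(x,x')=K\rho^p\ge0$, where $\rho$ is the cosine of the angle between $x$ and $x'$. Under $\gamma\otimes\gamma$, the even moments of $\rho$ are at most those of $\N(0,1/d)$. So
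\begin{equation}\label{eq:eta}
\E e^k-1\le\eta:=\E[ke^k]\le K(\E\rho^{2p})^{1/2}(\E e^{2K\rho^2})^{1/2}\le2K(2p/d)^{p/2}\le d^{-p/5}.
\end{equation}
Below, $o(1)$ tends to $0$ as $d\to\infty$, uniformly in $K$ and $p$.

\emph{Step 1: the prior.} Put $a:=\sqrt{d/p}\le\sqrt d/4$. For $\norm x\ge\sqrt d/4$ and $j\le3$, every $j$-th derivative of $\phi$ along unit directions has norm $O(\sqrt Ka^{-j})$. Indeed, its squared norm is a derivative of order $2j$ of $K\rho^p$ at $x=x'$. There $\rho=1$, $\nabla\rho=0$, and the $i$-th derivatives of $\rho$ are $O(d^{-i/2})$. So each nonzero term of the chain rule has at most $j$ differentiated factors, and is $O(Kp^jd^{-j})$.

Let $b:=C_1\sqrt{Kd}$. Let $G_T$ be the set of $x$ with $\norm x\ge\sqrt d/2$ such that $\norm{\nabla^jh_T}_{\rm op}\le ba^{-j}$ for $j=0,1,2$ throughout the ball of radius $a$ around $x$. Fix $x$ with $\norm x\ge\sqrt d/2$ and $j\le2$. On a product of two unit balls, the Gaussian process $(y,v)\mapsto a^j(\partial_v^jh_T)(x+ay)$ has variance $O(K)$ and is $O(\sqrt K)$-Lipschitz in $L^2$. Dudley's bound and Gaussian concentration give $\Pr_T(x\notin G_T)\le e^{-d}$ for $C_1$ large. With a $\chi^2$ tail bound,
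\begin{equation}\label{eq:bad}
\E_T\,\gamma(G_T^c)\le2e^{-d/6}.
\end{equation}

We use the dimension-free Whitney extension theorem \cite{Wells73,AzagraLM18}. Suppose that values $f$ and gradients $g$ prescribed on a set satisfy $|f(y)-f(x)-\ip{g(x),y-x}|\le\Lambda\norm{x-y}^2$ and $\norm{g(x)-g(y)}\le\Lambda\norm{x-y}$. Then they extend to a function on $\R^d$ with $O(\Lambda)$-Lipschitz gradient.

Prescribe $(h_T,\nabla h_T)$ on $G_T$, and $(0,0)$ at all points at distance at least $a$ from $G_T$. The conditions hold with $\Lambda=3b/a^2$: use the Hessian bound for points closer than $a$, and the bounds on $h_T,\nabla h_T$ otherwise. Let $F_T$ be the extension, chosen measurably in $T$ by the explicit formula of \cite{AzagraLM18}. Every point is within distance $a$ of a prescribed one. So by \eqref{eq:range},
\[
\mathrm{Lip}(\nabla F_T)=O(b/a^2)\le\tfrac12,\qquad
\norm{\nabla F_T}=O(b/a)=O(\sqrt{Kp}),\qquad|F_T|=O(b)\le d/20 .
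\]
Thus the probability density $\pi^T:=\gamma\,e^{F_T-K/2}/Z_T$ lies in $\cC$ for every $T$.

Call $T$ \emph{typical} if
\[
|\E_\gamma e^{h_T-K/2}-1|\le d^{-p/15},\qquad\gamma(G_T^c)\le e^{-d/10},\qquad\E_\gamma[e^{h_T-K/2};G_T^c]\le e^{-d/20}.
\]
The variable $\E_\gamma e^{h_T-K/2}$ has mean $1$ and variance at most $\eta$. By \eqref{eq:bad} and Cauchy--Schwarz, the third quantity has mean at most $(2e^{K-d/6})^{1/2}$. So $T$ is typical with probability $1-o(1)$. For typical $T$, we have $|Z_T-1|\le2d^{-p/15}$ and $\pi^T(G_T^c)\le2e^{-d/20}$.

\emph{Step 2: the posterior.} Let $P$ be the law of $(T,X)$, where $X=(X_1,\dots,X_n)$ is i.i.d.\ from $\pi^T$. We compare it with a planted law $Q$, in the manner of \cite{AchlioptasC08}. Under $Q$, the $X_i$ are i.i.d.\ from $\gamma$, and $T=\sum_i\phi(X_i)+W$ for an independent standard Gaussian tensor $W$. Let $\mathcal E$ be the event that $T$ is typical and all $X_i\in G_T$, so that $P(\mathcal E)=1-o(1)$. On $\mathcal E$,
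\[
\frac{dQ}{dP}=Z_T^n\exp\Big(-\sum_{i<j}k(X_i,X_j)\Big).
\]
Moreover, $\E_P[k(X_1,X_2);\mathcal E]\le2\,\E_{\gamma\otimes\gamma}[k\,\E_Te^{h_T(x)+h_T(x')-K}]=2\eta$. Therefore
\[
\TV(P,Q)=\E_P(1-dQ/dP)_+\le P(\mathcal E^c)+2nd^{-p/15}+n^2\eta=o(1).
\]

\emph{Step 3: the second target.} Under each law, draw $T'$ as a conditionally independent copy of $T$ given $X$. The two laws of $(T,T',X)$ are within $3\TV(P,Q)=o(1)$ of each other. If $T$ and $T'$ are typical, splitting the integral at $G_T\cap G_{T'}$ gives
\[
\BC(\pi^T,\pi^{T'})\le2\,\E_\gamma e^{(h_T+h_{T'}-K)/2}+3e^{-d/40}.
\]
Under $Q$, $\frac12(h_T+h_{T'})(x)$ equals $\sum_ik(X_i,x)$ plus an independent $\N(0,K/2)$ variable. By \eqref{eq:eta},
\[
\E_Q\,\E_\gamma e^{(h_T+h_{T'}-K)/2}\le e^{-K/4}(1+\eta)^n\le2e^{-K/4}.
\]
Markov's inequality now shows that $\Omega:=\{\BC(\pi^T,\pi^{T'})\le e^{-K/8}\}$ has $P$-probability at least $0.9$.

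On $\Omega$, let $s$ be given by Lemma~\ref{lem:glue}. Elsewhere, let $s$ be the exact score of $\pi^T$. Let $\nu$ be the sampler's output law given $(s,X)$. Swapping $T$ and $T'$ preserves $P$ and $\Omega$, and leaves $\nu$ unchanged on $\Omega$. Hence
\[
\E_P\TV(\nu,\pi^T)\ge\tfrac12\,\E_P[\TV(\pi^T,\pi^{T'});\Omega]\ge0.45\,(1-e^{-K/8})>\tfrac13 .
\]
The same bound holds conditionally on some value of $T$. For that value, the samples are exactly i.i.d.\ from $\pi^T$, and $s$ always has $(K,p)$-sparse error.
\end{proof}

We return to general fixed $\kappa\ge2$ and combine the bounds.

\begin{theorem}\label{thm:main}
Under $\psi$-tail error, let $m^*$ and $n^*$ be the least moment degree and the least number of samples that permit bias $\frac13$ on $\cC$. Then $m^*=O(1+p_\psi)$ and $n^*\le d^{O(1+p_\psi)}$. If $p_\psi$ exceeds an absolute constant, then
\[
m^*=\Theta(p_\psi)\qquad\text{and}\qquad n^*=d^{\Theta(p_\psi)}.
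\]
The implied constants do not depend on $\psi$ or $d$.
\end{theorem}
\begin{proof}
For the upper bounds, let $p:=1+p_\psi$ and $m\ge2Ap$. In \eqref{eq:params}, either $M^2\le d/p$ and Lemma~\ref{lem:tail} applies, or $M^2\le2A\log(1/\delta)$ and we use $\ell_{\lambda,M}\le\lambda M^2$. In both cases $\ell_{\lambda,M}\le C(p+\log(1/\delta))/m$. Apply Proposition~\ref{prop:upper} with $\delta$ a small constant and $m$ a large constant multiple of $p$.

For the lower bounds, choose $u$ for which both terms in \eqref{eq:index} are at least $p_\psi/2$. Let $K:=C(1+\psi(u))$ with $C\ge16$ as in \eqref{eq:range}. Let $p$ be an even integer in $[c'p_\psi/2,c'p_\psi]$. Then $Kp\le2Cc'u^2$ and $Kp^2\le4Cc'^2d$. For $c'$ small and $p_\psi$ large, \eqref{eq:range} holds and any $(K,p)$-sparse error is at most $u$ everywhere. It is nonzero with probability at most $e^{-K/16}\le e^{-\psi(u)}$, so it is a $\psi$-tail error by monotonicity. Propositions~\ref{prop:moments} and~\ref{prop:samples} conclude.
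\end{proof}

For fixed $\psi$, the index $p_\psi$ stays bounded as $d\to\infty$ exactly when $\sup_uu^2/(1+\psi(u))<\infty$. Thus $n^*$ is polynomial in $d$ if and only if the tail bound is sub-Gaussian.

\begin{corollary}\label{cor:table}
Fix $\eps\in(0,1]$ and the other parameters of an assumption in Table~\ref{tab}. For all large $d$, we have $m^*=\Theta(P)$ and $n^*=d^{\Theta(P)}$ under that assumption. In rows 2 and 3, the constants may depend on the parameters. In rows 4 and 5 they do not, provided $r\le c$ and $L\ge C$.
\end{corollary}
\begin{proof}
Row 1 is the case $\psi=0$. By Markov's inequality, $L^q$ error implies the tail $\psi(u)=q\log_+(u/\eps)$, and MGF error implies $\psi(u)=r(u^\beta-\eps^\beta)_+$. These have $p_\psi=O(P)$, which gives the upper bounds in rows 2--4. Proposition~\ref{prop:upper} gives the one in row 5.

Conversely, a $(K,p)$-sparse error has $L^q$ norm $O(\sqrt{Kp}\,e^{-K/(16q)})$ and satisfies
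\[
\log\E_\pi e^{r\norm{s-s_\pi}^\beta}\le\exp\big(r(CKp)^{\beta/2}-K/16\big).
\]
Take $p$ to be a small constant multiple of $P$, and $K:=cd/p^2$. For large $d$ the assumption of the row then holds, and Propositions~\ref{prop:moments} and~\ref{prop:samples} apply.
\end{proof}

\section{Log-Sobolev Targets}

We now treat the whole class $\cS$ considered in \cite{GuTYZ26}, and we also bound the number of queries. The sampler learns $\pi_t$ for $t\approx1/p_\psi$ from the data alone, draws a point from it, and uses $s$ to remove the noise. Lemma~\ref{lem:heat} does not apply to $\pi\in\cS$, but it does apply to the posteriors
\[
\pi^y(x)\propto\pi(x)\,e^{-\norm{x-y}^2/(2t)},\qquad t\le1/(3\kappa).
\]
With $g:=1/(1-\kappa t)\le\frac32$ and $\sigma^2:=gt$, they are $\sigma^{-2}$-strongly log-concave and $2\sigma^{-2}$-log-smooth. We describe $\pi_t$ through the kernel $Q_\pi(y,\cdot):=\pi^y*\N(0,tI)$ of the proximal sampler \cite{LeeST21}, for which it is stationary.

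Fix $B\ge\max\{d,1/t\}$, write $\poly$ for $B^{O(1)}$, and let $\cS_B$ be the targets in $\cS$ whose mean has norm at most $B$. Call a law \emph{tame} if it has the form $\rho*\N(0,tI)$, satisfies a $c$-LSI, and has second moment at most $\poly$.

\begin{lemma}\label{lem:prox}
There is $k=O(1/t)$ such that $W_2(\mu Q_\pi^k,\pi_t)\le\frac18W_2(\mu,\pi_t)$ for all $\pi\in\cS$ and all $\mu$. Moreover, $\hp_tQ_{\pi^{(1)}}\cdots Q_{\pi^{(j)}}$ is tame for all $j\le k$ and $\hp,\pi^{(1)},\dots,\pi^{(j)}\in\cS_B$.
\end{lemma}
\begin{proof}
Talagrand's inequality gives $W_2(\pi^y,\pi^z)\le g\norm{y-z}$. Let $W:=W_2(\mu,\pi_t)$ and $l:=\lceil1/t\rceil$. We use a shifted coupling as in \cite{AltschulerC23}. Start from an optimal coupling $(Y_0,\tilde Y_0)$ of $\mu$ and $\pi_t$. For $j<l$, couple $X_j\sim\pi^{Y_j}$ and $\tilde X_j\sim\pi^{\tilde Y_j}$ optimally, draw a standard Gaussian $Z_j$, and set
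\[
Y_{j+1}:=X_j+\sqrt tZ_j,\qquad\tilde Y_{j+1}:=\tilde X_j+\frac{X_j-\tilde X_j}{l-j}+\sqrt tZ_j .
\]
Then $\tilde Y_l=Y_l$, and by induction each shift has $L^2$ norm at most $g^lW/l$. Without the shifts, $\tilde Y$ would be stationary. The chain rule gives $\KL(\mu Q_\pi^l\|\pi_t)\le g^{2l}W^2/(2tl)=O(W^2)$. Each further step divides this divergence by at least $1+t$ \cite{ChenCSW22}. Since $\pi_t$ satisfies a $\frac12$-LSI, Talagrand's inequality proves the first claim.

For $h>0$, let $\bar h(y):=\E_{\pi^y}h$. Then $t\nabla\bar h/\bar h$ is the difference between the means of $h\pi^y/\bar h$ and $\pi^y$. Talagrand's inequality therefore gives $\norm{\nabla\bar h}^2/\bar h\le g^2\E_{\pi^y}[\norm{\nabla h}^2/h]$. By the chain rule for entropy, one step turns an inverse LSI constant $\Lambda$ into at most $g^2\Lambda+\sigma^2+t$. Also $W_2(\mu Q_\pi,\pi_t)\le gW_2(\mu,\pi_t)$, so one step turns a root second moment $R$ into at most $gR+\poly$. The second claim follows since $g^k=O(1)$.
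\end{proof}

\begin{lemma}\label{lem:cells}
Let $\mu$ be tame and let $a\ge1$ be a constant. Then $\cS_B$ splits into at most $\exp\exp(O_a(t^{-1}\log^5B))$ parts, within each of which $\E_{y\sim\mu}\TV(Q_\pi(y,\cdot),Q_{\tp}(y,\cdot))\le B^{-a}$.
\end{lemma}
\begin{proof}
Constants here may depend on $a$. The mean of $\pi^y$ has norm at most $g\norm y+\poly$. After rescaling by $1/\sigma$, the posteriors lie in $\cC$ and the added noise has variance at least $\frac23$. Apply Lemma~\ref{lem:heat} with a large power of $B$ in place of $B$, and with $m=O(\log B)$. By Markov's inequality, it suffices to ensure the following for a suitable $\eta=B^{-O(m)}$: for each of the at most $(d+1)^m$ monomials $\varphi$ of degree at most $m$, the functions $h_\pi(y):=\E_{\pi^y}\varphi$ in one part lie within $\eta$ of each other in $L^2(\mu)$. We treat one $\varphi$ and then take the common refinement. Below, $\norm\cdot_q$ is the $L^q(\mu)$ norm.

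\emph{Differences have low frequency.} Consider the Appell tensors $A_j(x):=\nabla_\theta^j(e^{\ip{\theta,x}}/\E_{\pi^y}e^{\ip{\theta,X}})|_{\theta=0}$. For a symmetric tensor $U$ and $j\ge1$, the function $\ip{U,A_j}$ is centered under $\pi^y$. Its $i$-th partial derivative is $j\ip{U_i,A_{j-1}}$, where $U_i$ is the $i$-th slice of $U$. Iterating the Poincar\'e inequality bounds its $L^2(\pi^y)$ norm by $j!\sigma^j\norm U$. Since $\nabla^jh_\pi(y)=t^{-j}\E_{\pi^y}[\varphi A_j]$, we get
\[
t^j\norm{\nabla^jh_\pi}_2^2\le2^j(j!)^2R^2\quad(j\ge0),\qquad R^2:=\sup_{\pi\in\cS_B}\E_{y\sim\mu}\E_{\pi^y}\varphi^2=B^{O(m)}.
\]
Let $w:=h_\pi-h_{\tp}$. The law $\mu$ is a mixture of Gaussians of covariance $tI$. Expand $w$ in Hermite polynomials under each of them and split at degree $J:=16j^2$. This gives
\[
t\norm{\nabla w}_2^2\le J\norm w_2^2+(2/J)^{j-1}t^j\norm{\nabla^jw}_2^2\le J\big(\norm w_2^2+2R^24^{-j}\big).
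\]
Choose $j=O(\log^2B)$ with $2R^24^{-j}\le\eta^2$, and set $\Lambda:=2J/t=O(t^{-1}\log^4B)$. If $\norm w_2\ge\eta$, then $\norm{\nabla w}_2^2\le\Lambda\norm w_2^2$. Let $E$ be the spectral subspace on $[0,4\Lambda]$ of the operator $-\Delta-s_\mu\cdot\nabla$ in $L^2(\mu)$. The projection of such a $w$ to $E$ has norm at least $\eta/2$. So a volume bound yields a suitable partition with $(CR/\eta)^{\dim E}$ parts. It remains to show $\dim E\le B^{O(\Lambda)}$.

\emph{There are few low frequencies.} Hypercontractivity gives $\norm f_q\le q^{C\Lambda}\norm f_2$ for $f\in E$ and $q\ge2$. Let $f_1,\dots,f_N\in E$ be orthonormal. Write $\mu$ as a mixture over $z$ of the laws $\gamma_z:=\N(z,\tau I)$, with $\tau:=1/(8\Lambda)\le t$. Let $q'$ be conjugate to $q$. The Gaussian Poincar\'e, H\"older and Jensen inequalities give, in turn,
\[
\frac N2\le\E_z\sum_i(\E_{\gamma_z}f_i)^2\le q^{2C\Lambda}\,\E_z\norm{\gamma_z/\mu}_{q'}^2\le q^{2C\Lambda}\,\E_z\E_{\gamma_z}(\gamma_z/\mu)^{2/q}.
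\]
We have $\mu=\rho*\N(0,tI)$, where half the mass of $\rho$ lies in a ball of radius $\poly$ around $0$. Hence $\log(\gamma_z/\mu)(y)\le\poly\cdot(1+\norm y^2)$ for all $z,y$. By concentration under $\mu$, the last expectation is at most $2$ for some $q=\poly$. Thus $N\le B^{O(\Lambda)}$.
\end{proof}

\begin{proposition}\label{prop:entropy}
For every constant $a\ge1$, the set $\{\pi_{2t}:\pi\in\cS_B\}$ has a $B^{-a}$-net in $\TV$ of size at most $\exp\exp(O_a(t^{-1}\log^5B))$.
\end{proposition}
\begin{proof}
We refine a partition of $\cS_B$ in rounds. Consider a cell whose laws $\pi_t$ have $W_2$-diameter $W$. Pick a member $\hp$ and set $\mu_0:=\hp_t$. For $j=0,\dots,k-1$, split each current subcell by Lemma~\ref{lem:cells}, using its own law $\mu_j$ and a large exponent $a'$. In each new subcell, pick a member $\tp$ and set $\mu_{j+1}:=\mu_jQ_{\tp}$. All these laws are tame by Lemma~\ref{lem:prox}.

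By telescoping, every $\pi$ in a final subcell has $\TV(\mu_0Q_\pi^k,\mu_k)\le kB^{-a'}$. Tame laws have fourth moments at most $\poly$, so the laws $\mu_0Q_\pi^k$ of one subcell are within $\poly\cdot B^{-a'/4}$ of each other in $W_2$. This $\poly$ does not depend on $a'$. By Lemma~\ref{lem:prox}, the subcell has diameter at most $W/4+\poly\cdot B^{-a'/4}$.

Initially $W\le\poly$. For $a'$ large, after $O(\log B)$ rounds every cell has diameter at most $B^{-a-1}$. Within a cell, $\TV(\pi_{2t},\tp_{2t})\le W_2(\pi_t,\tp_t)/\sqrt t\le B^{-a}$. The refinement has depth $O(k\log B)$, which gives the stated size.
\end{proof}

To remove the noise, we use the interpolation argument of \cite{VempalaW19,YangW26}, in a form that needs no continuity of the estimate.

\begin{lemma}\label{lem:ula}
Let $\nu$ be $1$-strongly log-concave and $2$-log-smooth. Let $s$ be measurable with at most linear growth, and put $\ell:=\log\E_\nu e^{12\norm{s-s_\nu}^2}$. For $h\le\frac1{32}$, the laws $\rho_j$ of the chain $x_{j+1}=x_j+hs(x_j)+\sqrt{2h}Z_j$ satisfy
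\[
\KL(\rho_N\|\nu)\le e^{-hN/2}\,\KL(\rho_0\|\nu)+\ell/4+18hd .
\]
\end{lemma}
\begin{proof}
For $\tau\le h$, let $K(\tau)$ be the $\KL$ divergence from $\nu$ of the law of $x(\tau):=x_0+\tau s(x_0)+\sqrt{2\tau}Z_0$. The Fokker--Planck equation, Young's inequality and the LSI give $K'\le-\frac32K+\E\norm{s(x_0)-s_\nu(x(\tau))}^2$. The last term is at most
\[
3\,\E_{\rho_0}\norm{s-s_\nu}^2+16h^2\,\E_{\rho_0}\norm{s_\nu}^2+16hd .
\]
Donsker--Varadhan bounds the first expectation by $(K(0)+\ell)/12$, and Talagrand bounds the second by $4d+16K(0)$. With $b:=\ell/4+18hd$, we get $K'\le-\frac32K+\frac12K(0)+b$. Integrating gives $K(h)-b\le e^{-h/2}(K(0)-b)_+$, and we iterate.
\end{proof}

\begin{theorem}\label{thm:lsi}
Under $\psi$-tail error, for every $\delta\in(0,\frac12)$, a sampler achieves bias $\delta$ on $\cS$ using
\[
\exp\Big(O\Big(\frac{1+p_\psi}{\delta^2}\log^5\frac d\delta\Big)\Big)\ \text{samples}\qquad\text{and}\qquad O\Big(\frac d{\delta^2}\log\frac d\delta\Big)\ \text{queries}.
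\]
If $p_\psi$ exceeds an absolute constant, bias $\frac13$ on $\cS$ requires $d^{\Omega(p_\psi)}$ samples, whatever the number of queries.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:main}, as $\cC\subset\cS$. For the upper bound, it suffices to reach bias $O(\delta)$. Let $p:=1+p_\psi$, $t:=c\delta^2/p$ and $B:=d/t$. After centering at the first sample, $\pi\in\cS_B$ with probability $1-\delta$.

\emph{Learning.} Add $\N(0,\frac t2I)$ noise to the other samples. Apply the minimum distance estimator \cite{DevroyeL01} to the net given by Proposition~\ref{prop:entropy} at parameter $t/4$. Its expected $\TV$ error is at most three times the radius of the net, plus $O(\sqrt{\log(\text{size})/n})$. So, for a large constant $a$, we find $\hp\in\cS_B$ with $\TV(\hp_{t/2},\pi_{t/2})\le B^{-a}$, with probability $1-\delta$. On this event,
\[
\E_{\pi_t}\norm{s_{\pi_t}-s_{\hp_t}}\le\int\norm{\nabla(\pi_t-\hp_t)}+\int|\pi_t-\hp_t|\,\norm{s_{\hp_t}}\le\poly\cdot B^{-a/2}\le\delta\sqrt{dt}.
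\]
Here we differentiated the heat kernel in the first integral and used Cauchy--Schwarz in the second. Call $y$ \emph{good} if $\norm{s_{\pi_t}(y)-s_{\hp_t}(y)}\le\sqrt{dt}$. Good points have $\pi_t$-probability at least $1-\delta$. From now on, condition on $s$, the data and $\hp$.

\emph{Denoising.} Draw $y\sim\hp_t$. Let $M:=6\kappa\sqrt{dt}$, and let $\bar s(x)$ be the projection of $s(x)$ onto the ball of radius $M/2$ around $s_{\hp_t}(y)$. Starting from $\N(y,tI)$, run $N$ Langevin steps of size $h\sigma^2$ with drift $\bar s(x)-(x-y)/t$, and output the result. At a cost of $\delta$ in the bias, we may assume $y\sim\pi_t$. An exact draw from $\pi^y$ would then have law $\pi$.

Let $\xi:=\min\{\norm{s-s_\pi},M\}$, and let $\zeta(x)$ be the distance from $s_\pi(x)$ to the ball. The drift differs from the score of $\pi^y$ by at most $\xi+\zeta$. Since $\E_{\pi^y}s_\pi=s_{\pi_t}(y)$, for good $y$ the $\kappa$-Lipschitz function $\norm{s_\pi-s_{\hp_t}(y)}$ has $\pi^y$-mean at most $\kappa\sigma\sqrt d+\sqrt{dt}\le M/2$. Hence $\pi^y(\zeta>u)\le e^{-u^2/(4\kappa^2t)}$. By Cauchy--Schwarz,
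\[
\log\E_{\pi^y}e^{12\sigma^2(\xi+\zeta)^2}\le\tfrac12\log\E_{\pi^y}e^{96t\xi^2}+O(t^2).
\]
The first term on the right is nonnegative for every $y$. By Jensen's inequality and Lemma~\ref{lem:tail}, its average is at most $\frac12\ell_{96t,M}(s,\pi)=O(tp)=O(\delta^2)$. By the LSI for $\pi^y$, the initial divergence is at most $t\,\E\norm{s_\pi(y+\sqrt tZ)}^2$, whose average is $O(d)$.

Apply Lemma~\ref{lem:ula}, rescaled by $\sigma$, with $h=c\delta^2/d$ and $N=O(h^{-1}\log(d/\delta))$. The final divergence from $\pi^y$, integrated over good $y$, is $O(\delta^2)$. Pinsker's inequality gives bias $O(\delta)$.
\end{proof}

\begin{remark}
The sample lower bounds rely on the possibility that $s$ depends on the data, as it does for a score's own training set. If polynomially many samples are known to be independent of $s$, Langevin dynamics started at them tolerates inverse-polynomial $L^2$ error \cite{KoehlerV24,KoehlerLV25}. The moment bounds involve no such distinction. Our upper bounds count moments, samples and queries, and make no claim about running time. We leave open whether the logarithmic loss in Theorem~\ref{thm:lsi} can be removed.
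\end{remark}

\begin{thebibliography}{GTYZ26}
\small
\bibitem[AC08]{AchlioptasC08} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. \emph{FOCS}, 2008.
\bibitem[AC23]{AltschulerC23} J.~Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.
\bibitem[ALM18]{AzagraLM18} D.~Azagra, E.~Le Gruyer and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 2018.
\bibitem[Bal26]{Baliga26} K.~Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.
\bibitem[BGL14]{BakryGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BK26]{BizeulK26} P.~Bizeul and B.~Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.
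\bibitem[BT73]{BardosT73} C.~Bardos and L.~Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.}, 1973.
\bibitem[CCSW22]{ChenCSW22} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem[CCSW26]{CaoCSW26} D.~Y.~Cao, A.~Y.~Chen, K.~Sridharan and Y.~Wu. On the robustness of Langevin dynamics to score function error. \emph{ICML}, 2026. arXiv:2603.11319.
\bibitem[DL01]{DevroyeL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[GTYZ26]{GuTYZ26} A.~Gu, K.~Tian, H.~Yang and Y.~Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004.
\bibitem[KLV25]{KoehlerLV25} F.~Koehler, H.~Lee and T.-D.~Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. \emph{COLT}, 2025.
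\bibitem[KP23]{KlartagP23} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.}, 2023.
\bibitem[KV24]{KoehlerV24} F.~Koehler and T.-D.~Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. \emph{ICLR}, 2024.
\bibitem[LST21]{LeeST21} Y.~T.~Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[VW19]{VempalaW19} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
\bibitem[Wel73]{Wells73} J.~C.~Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 1973.
\bibitem[YW26]{YangW26} K.~Y.~Yang and A.~Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512, 2026 version.
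\end{thebibliography}

\end{document}
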